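# Deterministic truthful auctions with explicit bids: a conditional lower bound for nearly single-minded bidders

Claude

*Autonomous unpublished manuscript*

An auctioneer who receives lists of bids has to find a valuable packing and make honest bidding optimal. We show that the second task can be far harder than the first, even if every bid is written out. Call a bidder nearly single-minded if all her bids contain one basic bundle and exceed its price by a factor of at most $1+\varepsilon$. With $m$ assets and at most $\log m$ such bidders, a packing within $1+\varepsilon$ of the optimum is found in polynomial time. Assuming the non-uniform Exponential Time Hypothesis, we prove that for every $\varepsilon>0$ each deterministic truthful polynomial-time mechanism loses a factor $\log m/(\log\log m)^{O(1)}$ for infinitely many $m$. Selling all assets as one lot loses at most $\log m$. Under the non-uniform Gap Exponential Time Hypothesis we also determine the best ratio of deterministic truthful mechanisms with $c$ such bidders and running time $f(c)L^{O(r)}$, where $L$ is the input length. It is $c/r$, up to a factor $O(\log^2c)$.

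**Keywords:** combinatorial auctions, XOR bids, truthful mechanisms, set packing, computational complexity

**AMS subject classification:** 91B26, 68Q17, 90C27

## 1. Introduction

The Generalized Vickrey Auction makes honest bidding a dominant strategy, provided that the auctioneer solves a number of packing problems exactly. Van Hoesel and Müller [11] study these problems when each bidder submits a list of bids and may win at most one of them. They show that the rule of one bid per bidder affects tractability. They also show that a small number of bidders helps: their dynamic program for interval bids is exponential only in that number.

Their analysis leads to a further question. Suppose that few bidders and a simple bid structure make the packing problem easy to solve *almost* exactly. Vickrey payments then no longer guarantee truthfulness. Can another allocation rule, with other payments, restore it at a modest loss?

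For deterministic mechanisms, and under the non-uniform Exponential Time Hypothesis, we show that the answer is no. On a class of bid lists where an algorithm achieves ratio $1+\varepsilon$, no efficient truthful mechanism does much better than a second-price auction for the whole set of assets. We make no assumption on the form of the mechanism. We know of no earlier unbounded gap between algorithms and arbitrary deterministic truthful mechanisms for combinatorial auctions with explicitly listed bids.

## 2. Combinatorial auctions with nearly single-minded bidders

Consider a carrier who needs a certain collection of time slots to operate a route. Some combinations of extra slots would make the route slightly more profitable. She submits a basic bid for the indispensable slots, and a few better bids for supersets of them.

If the extras were worthless she would be single-minded. With few bidders the auctioneer could then try every set of winners and charge Vickrey prices. If the extras are worth one percent, he can ignore them and lose about one percent. But then a carrier may gain by declaring her extras indispensable.

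Our proof turns this small incentive into a large loss. It uses only one consequence of truthfulness: a winner who raises her value for the assets that she received remains a winner, whatever else she changes in her list. We let winners rewrite their lists one at a time. In doing so they hide the packing that used to be evident among many others. An efficient mechanism cannot recover it, and the winners gradually lose value or come into conflict. All the while they keep out a second group of bidders, whose bids never change.

Section 3 fixes the model, reviews earlier work, and states the upper and lower bounds. Section 4 contains the construction behind the lower bounds. Section 5 discusses their limits.

## 3. Truthful packing in combinatorial auctions

There is a set $S$ of $m$ assets and a set $B=\{1,\dots,c\}$ of bidders. A *bid* is a pair $(T,p)$ of a nonempty set $T\subseteq S$ and a positive integer price. Each bidder $j$ has a list of bids. Her value $v_j(A)$ for $A\subseteq S$ is the largest price of a listed set contained in $A$, or 0 if there is none. The input lists the assets and all bids explicitly, and $L$ denotes its length. We write $\log$ for the binary logarithm.

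A list is *$\varepsilon$-nearly single-minded* if it contains a *basic bid* $(C,b)$ such that all its bids $(T,p)$ satisfy
$$C\subseteq T\qquad\text{and}\qquad p\le(1+\varepsilon)b.$$

A *mechanism* is a deterministic algorithm that maps the lists to disjoint sets $A_1,\dots,A_c$ and payments. Bidder $j$ is a *winner* if $v_j(A_j)>0$. The mechanism is *truthful* for a class of lists if no bidder can increase her value minus her payment by reporting another list of the class, whichever lists of the class the others report. Its *ratio* on an instance is the value of an optimal packing divided by $\sum_jv_j(A_j)$.

The following is a special case of weak monotonicity [13].

**Lemma 1.** Suppose that a truthful mechanism gives $A$ to a bidder with valuation $v$. If she alone changes her list, and the new valuation satisfies $v'(A)>v(A)$, then she is a winner afterwards.

*Proof.* Let $p$ be her old payment, and let $A',p'$ be her new set and payment. Truthfulness gives $v(A)-p\ge v(A')-p'$ and $v'(A')-p'\ge v'(A)-p$. Adding these yields $v'(A')\ge v(A')+v'(A)-v(A)>0$. $\square$

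### 3.1. Related work

Lehmann et al. [15] give a truthful mechanism for single-minded bidders that essentially matches the best polynomial algorithm. For longer lists, Lavi and Swamy [14] turn algorithms based on linear programming into randomized mechanisms that are truthful in expectation.

Many lower bounds restrict the mechanism. Nisan and Ronen [17] began the study of mechanisms with Vickrey-type payments, for which strong bounds are now known [5,19]. Closest to our setting is the work of Lavi et al. [13]. Their inapproximability results assume, in addition to truthfulness, conditions such as independence of irrelevant alternatives.

Bounds for unrestricted truthful mechanisms are known for public projects [18] and for specially designed settings or objectives [2,8]. For combinatorial auctions, Dobzinski [9] and Dobzinski and Vondrák [10] obtain polynomial gaps with submodular valuations, given by oracles or by succinct descriptions. Their method shows that one bidder's choice from her menu of prices is already hard. Daniely et al. [5] use it with small perturbations of single-minded valuations. In the communication model, Assadi et al. [1] and Ron et al. [20] prove constant gaps.

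An explicit list can be sent in full, and its owner has only the listed sets to compare, so these methods do not apply to it. Indeed, [10] asks for hardness results in bidding languages whose demand queries are easy. We give such a result for deterministic mechanisms, although our valuations are not submodular.

Two of our tools are standard. Splitting a formula into groups of clauses and listing their satisfying assignments is common in parameterized inapproximability [3]. Choosing one of many independent random strings, so that a short record says little about it, is the idea behind salting in cryptography [4].

### 3.2. What can be computed

**Theorem 1.** Consider $c$ bidders with $\varepsilon$-nearly single-minded lists.

(1) A packing of ratio at most $1+\varepsilon$ can be found in time $2^cL^{O(1)}$.

(2) For $\varepsilon=0$ there is a truthful mechanism of ratio 1 with the same running time.

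(3) For every $\varepsilon$ and every integer $1\le r\le c$ there is a truthful mechanism of ratio at most $c/r$ with running time $L^{r+O(1)}$.

*Proof.* For (1), try all sets of basic bids. Replacing each bid of an optimal packing by its owner's basic bid preserves disjointness and loses at most a factor $1+\varepsilon$. For $\varepsilon=0$ this method is exact, and Vickrey payments give (2).

For (3), optimize over the allocations in which at most $r$ bidders receive assets, by trying all sets of at most $r$ bids. This range does not depend on the bids, so Vickrey payments relative to it are truthful [17]. The $r$ best bids of an optimal packing carry at least a fraction $r/c$ of its value. $\square$

### 3.3. Truthful packing is hard

A *formula with $M$ clauses* is a 3-CNF formula whose variables are among $x_1,\dots,x_{3M}$. We use the circuit versions of two familiar hypotheses, from [12] and [7,16] respectively.

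*Non-uniform ETH.* There is a $\delta>0$ such that, for infinitely many $n$, no circuit of size $2^{\delta n}$ decides satisfiability of formulas with $n$ clauses.

*Non-uniform Gap-ETH.* There is an integer $\ell$ such that, for infinitely many $M$, no circuit of size $2^{M/\ell}$ distinguishes satisfiable formulas with $M$ clauses from those in which every assignment violates more than $M/\ell$ clauses.

Given positive integers $M$ and $\ell$, a circuit *succeeds* on a formula if it outputs an assignment that violates at most $M/\ell$ clauses. The pair $(M,\ell)$ is *hard* if no circuit of size at most $2^{M/\ell}$ succeeds on all satisfiable formulas with $M$ clauses. Both lower bounds follow from one statement, proved in section 4.

**Proposition 1.** There is an absolute constant $a$ with the following property. Let $(M,\ell)$ be hard, let $c\ge a$ be even, and let $k$ be a positive multiple of $20\ell$. Put
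$$D=\lceil20\ell\ln c\rceil+1,\qquad m=\frac{c^2}{4}+3\cdot4^cc^8(c-1)DM^2,\qquad Q=1+2^{4MD/k}.$$
Call an instance *admissible* if it has $m$ assets and $c$ bidders, and each list is $(1/c)$-nearly single-minded with at most $Q$ bids and prices at most $2c^{12}$. Suppose that a mechanism is truthful on admissible instances and that a circuit of size $\tau$ computes its allocation on them. If $kD\le c$ and
$$a\ell\left(\log\tau+\frac{MD}{k}+cD\log c+\log M\right)\le M,\tag{1}$$
then its ratio exceeds $c/(6kD)$ on some admissible instance.

**Theorem 2.** Assume the non-uniform ETH. There is a constant $\beta$ such that the following holds for every $\varepsilon>0$. Consider instances with $m$ assets and at most $\log m$ bidders, each with an $\varepsilon$-nearly single-minded list of at most $m$ bids. Every deterministic truthful polynomial-time mechanism for these instances has worst-case ratio at least
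$$\frac{\log m}{(\log\log m)^\beta}$$
for infinitely many $m$.

*Proof.* We use Dinur's PCP theorem of quasi-linear size [6]. After padding, it gives constants $b,\gamma>0$ and a polynomial-time map from formulas with $n$ clauses to formulas with $M=M(n)$ clauses, where $n\le M\le n(\log n)^b$. Satisfiable formulas stay satisfiable. In the image of an unsatisfiable formula, every assignment violates at least $\gamma M$ clauses.

Let $\ell=\lceil(\log M)^{b+1}\rceil$. If $n$ is large and $(M,\ell)$ is not hard, then a circuit of size $2^{o(n)}$ decides satisfiability for $n$ clauses. Hence infinitely many of these pairs are hard.

For a large hard pair, let $c$ be the largest even integer not exceeding $M/(\ell^2\log^3M)$, and let $k=20\ell\lceil MD/c\rceil$. Then $D=O(\ell\log M)$ and $kD=(\log M)^{O(1)}\le c$. Moreover $c\le\log m=O(c)$, $Q\le m$ and $1/c\le\varepsilon$. So admissible instances belong to the class in the theorem, and we may take $\log\tau=O(c)$.

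The left side of (1) is $O(c\ell^2\log^2M)=O(M/\log M)$, so (1) holds. Proposition 1 gives ratio at least $c/(\log M)^{O(1)}$, with an absolute exponent. Finally $\log M=O(\log\log m)$. $\square$

On the same instances theorem 1 gives, in polynomial time, an algorithm of ratio $1+\varepsilon$ and a truthful mechanism of ratio $\log m$. The stronger hypothesis shows that part (3) of that theorem is nearly best possible for every $r$.

**Theorem 3.** Assume the non-uniform Gap-ETH. There is a constant $\beta'$ such that the following holds for every $\varepsilon>0$, every integer $r\ge1$, every function $f$ and every even $c\ge\max(\beta',1/\varepsilon)$. A deterministic truthful mechanism for $c$ bidders with $\varepsilon$-nearly single-minded lists that runs in time $f(c)L^r$ has worst-case ratio at least
$$\frac{c}{\beta'\,r\log^2c}.$$

*Proof.* For some constant $\ell$, infinitely many pairs $(M,\ell)$ are hard. Fix $c$, let $M$ grow along these pairs, and put $k=20\ell a'rD$ for an integer constant $a'$. The length of an admissible instance is at most $2^{4MD/k}$ times a polynomial in $M$. Therefore
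$$\log\tau+\frac{MD}{k}\le a''\,\frac{rMD}{k}+o(M)$$
for an absolute constant $a''$. If $a'\ge aa''$, then (1) holds for large $M$.

We have $kD=O(r\log^2c)$. If $kD\le c$, apply proposition 1. Otherwise the claimed bound is at most 1 for a suitable $\beta'$. $\square$

## 4. Construction and analysis

We now prove proposition 1, taking $a$ sufficiently large throughout. Condition (1) implies $M\ge3c\ge3k$. Put
$$g=\frac{k}{20\ell},\qquad N=c^7,\qquad \Lambda=4^cM,\qquad \Delta=c^9,\qquad V=c^{12}.$$

We describe a random process in which winners change their lists. It forms *blocks* of $k$ winners and writes a formula into their bids. If most members of a block are later given mutually compatible extras, the mechanism has nearly satisfied the formula. We show that this is unlikely, and that otherwise the process reaches an instance with a large ratio.

Two difficulties shape the construction. First, only winners may be moved, and the mechanism can leave a block unfinished by rejecting some of its members. We therefore let a bidder take part in up to $D$ blocks at once. Second, the mechanism's earlier decisions remain visible in the lists and could serve as a memory. We therefore draw each round's assets from one of $\Lambda$ independent copies.

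### 4.1. Hard formulas

**Lemma 2.** There is a nonempty set $\Phi$ of satisfiable formulas with $M$ clauses such that every circuit of size at most $2^{M/(4\ell)}$ succeeds on less than a fraction $2^{-M/(2\ell)}$ of $\Phi$.

*Proof.* This is the usual greedy covering argument. Suppose that no such set exists. Start with all satisfiable formulas, of which there are $2^{O(M\log M)}$. Repeatedly choose a circuit of the stated size that succeeds on at least the stated fraction of the remaining formulas, and delete those formulas. After $O(2^{M/(2\ell)}M\log M)$ repetitions none remain.

Running all chosen circuits and returning the best assignment takes size $2^{3M/(4\ell)}M^{O(1)}$. By (1) this is at most $2^{M/\ell}$, which contradicts hardness. $\square$

For every $\varphi\in\Phi$ fix a satisfying assignment $w(\varphi)$.

### 4.2. Assets and bids

The first $c^2/4$ assets form a square grid with $c/2$ rows and $c/2$ columns. Each bidder $j$ gets her own line $G_j$ of the grid. Thus the bidders fall into two *sides*, the rows and the columns. Lines of the same side are disjoint, and lines of different sides meet.

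The other assets come in pairs $e_\omega^0,e_\omega^1$, one pair for every index
$$\omega=(t,\lambda,d,\{i,j\},x).$$
Here $t\in\{1,\dots,N\}$ is a *round*, $\lambda\in\{1,\dots,\Lambda\}$ a *copy*, $d\in\{1,\dots,D\}$ a *level*, $\{i,j\}$ a pair of bidders, and $x$ one of the $3M$ variables. This gives $m$ assets in total.

The following random data are chosen uniformly and independently:

- a bit $z_\omega$ for every index $\omega$;
- a copy $\lambda_t$ for every round $t$;
- a sequence of $cD$ formulas from $\Phi$ for every round $t$.

If the pair of $\omega$ is $\{i,j\}$ with $i<j$, then $e_\omega^{z_\omega}$ belongs to the *reserve* of $i$ and $e_\omega^{1\oplus z_\omega}$ to the reserve of $j$. Reserves are pairwise disjoint. Let $R_j(t)$ consist of the reserve assets of $j$ whose round is greater than $t$. Let $R_j(t,d)$ consist of these and of her reserve assets with round $t$, copy $\lambda_t$ and level greater than $d$.

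**Blocks.** A block $\Gamma$ of round $t$ and level $d$ is a set of $k$ bidders together with a formula $\varphi$. Split the clauses, in order, into $k$ groups of at most $\lceil M/k\rceil$ clauses, and give one group to each member. Let $X_j$ be the set of variables in the group of $j$, so that $|X_j|\le4M/k$.

For members $i,j$ and a variable $x\in X_i\cap X_j$, the index $\omega=(t,\lambda_t,d,\{i,j\},x)$ has the *mask*
$$y_\omega=z_\omega\oplus w(\varphi)_x.$$
For an assignment $s$ of $X_j$, the set $E_j(\Gamma,s)$ contains one asset for each such index whose pair contains $j$. This asset is $e_\omega^{s_x\oplus y_\omega}$ if $j$ is the smaller bidder of the pair, and $e_\omega^{1\oplus s_x\oplus y_\omega}$ otherwise. The definitions give two properties.

(P1) If $s$ is the restriction of $w(\varphi)$, then $E_j(\Gamma,s)$ consists of reserve assets of $j$ with round $t$, copy $\lambda_t$ and level $d$.

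(P2) For $i\ne j$, the sets $E_i(\Gamma,s)$ and $E_j(\Gamma,s')$ are disjoint if and only if $s$ and $s'$ agree on $X_i\cap X_j$.

**Lists.** Each bidder has a current price $u_j$ and a set $K_j$ of *kept* assets. When she is moved in round $t$, she receives a list of one of two kinds, which she retains until her next move.

A *plain* list consists of the single bid $(G_j\cup K_j\cup R_j(t),\,u_j)$.

A *flexible* list refers to blocks $\Gamma_1,\dots,\Gamma_d$ of round $t$ and levels $1,\dots,d$ that contain $j$. Its basic bid is $(C,u_j-\Delta)$, where $C=G_j\cup K_j\cup R_j(t,d)$. Its other bids are
$$\bigl(C\cup E_j(\Gamma_1,s_1)\cup\dots\cup E_j(\Gamma_d,s_d),\;u_j\bigr),$$
where each $s_h$ ranges over the assignments that satisfy her group of clauses in $\Gamma_h$.

Lists are always presented in lexicographic order. Initially $u_j=V$, $K_j=\emptyset$, and bidder $j$ has the single bid $(G_j\cup R_j(0),V)$.

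### 4.3. The bidding process

The process runs for at most $N$ rounds. At the start of each round every bidder has *depth* 0 and nobody is *waiting*. A bidder may also be *committed* to a block. Commitments persist between rounds, and initially there are none.

In each step we run the mechanism on the current lists. Let $A_j$ be the set given to $j$, and let $W$ be the set of winners with $u_j\ge V/c$. We apply the first of the following rules that is applicable, making all choices lexicographically.

1. *Stop.* If $|W|\le kD$, the process stops.

2. *Markdown.* Suppose that some $j\in W$ has $v_j(A_j)<u_j$, so that $v_j(A_j)=u_j-\Delta$. Replace $u_j$ by $u_j-\Delta+1$, give her a plain list, and cancel her commitment if she has one. The round ends.

3. *Fixing.* Suppose that some $j\in W$ is committed to a block $\Gamma$. Then $A_j$ contains the set of one of her bids of price $u_j$. Let $s$ be the assignment for $\Gamma$ in that bid. Add $E_j(\Gamma,s)$ to $K_j$, increase $u_j$ by 1, give her a plain list, and cancel her commitment. We say that $j$ is *fixed for $\Gamma$ with $s$*. The round ends.

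4. *Expansion.* Suppose that some $j\in W$ is waiting for a block $\Gamma$. Increase her depth and $u_j$ by 1. Give her the flexible list for all blocks that she has joined in this round, including $\Gamma$. She is no longer waiting. If $k-g$ members of $\Gamma$ have now been expanded for $\Gamma$, then $\Gamma$ is *complete*, these $k-g$ members become committed to it, and the round ends.

5. *Grouping.* Choose $k$ bidders of $W$ with the same depth $d$. With the next unused formula of the round they form a block of level $d+1$, for which they are now waiting. No list changes.

A complete block is *solved* if all $k-g$ bidders committed to it are eventually fixed for it, with assignments that agree on common variables. These assignments then combine to one that violates at most $g\lceil M/k\rceil\le M/\ell$ clauses of its formula.

**Lemma 3.** Depths are always less than $D$, so some rule is always applicable. Each round has at most $c^2$ steps, each bidder is marked down at most $c^3$ times, and all instances are admissible.

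*Proof.* At any moment of a round, let $n_d$ be the number of bidders of depth at least $d$. The blocks of level $d$ are disjoint and consist of bidders of depth at least $d-1$. In each of them at most $k-g$ members have been expanded. Hence $n_d\le(1-\frac1{20\ell})n_{d-1}$, and $n_D\le ce^{-D/(20\ell)}<1$. If rules 1–4 do not apply, then $W$ contains more than $kD$ bidders, none of them waiting, and $k$ of them have the same depth.

A round has at most $cD$ expansions, at most $cD/k$ groupings and at most one other step. Since $D\le c/20$, this is at most $c^2$ steps.

The whole process therefore has at most $\Delta$ steps. After $h$ markdowns a bidder has $u_j\le V+\Delta-h\Delta$. Only bidders with $u_j\ge V/c=c^2\Delta$ are moved, so always $u_j>\Delta$. This gives $h\le c^3$ and $u_j\le2V$.

In a flexible list $u_j/(u_j-\Delta)\le c^2/(c^2-1)\le1+1/c$, and there are at most $1+(2^{4M/k})^D=Q$ bids. $\square$

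**Lemma 4.** If the process stops by rule 1, the ratio on the final instance exceeds $c/(6kD)$.

*Proof.* We first check that every move of a bidder $j$ strictly increases her value for the set $A_j$ that she has just received. In a markdown or a fixing, the new plain bundle is contained in $A_j$, and its price is $v_j(A_j)+1$.

In an expansion in round $t$ we have $v_j(A_j)=u_j$, because rule 2 does not apply. Let $d$ be her depth before the step. If $d=0$, she has not been moved in this round, so $A_j\supseteq G_j\cup K_j\cup R_j(t-1)$. If $d\ge1$, then $A_j$ contains $G_j\cup K_j\cup R_j(t,d)$ together with the extra assets for some tuple $(s_1,\dots,s_d)$. Choose for the new block the restriction of its assignment $w(\varphi)$. By (P1), in both cases this yields a bid of the new list that is contained in $A_j$ and has the increased price.

By lemma 1 the moved bidder is a winner both before and after her move. Every winner receives her line of the grid, so the winners of an instance all belong to one side. It follows that this side never changes, and the bidders of the other side are never moved. Their bids are pairwise disjoint and have total price $cV/2$.

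In the final instance the bidders in $W$ contribute at most $2kDV$, and the other winners less than $V$ in total. So the mechanism achieves less than $3kDV$. $\square$

**Lemma 5.** If no block is solved, the process stops by rule 1.

*Proof.* Say that $i$ and $j$ *conflict* if $K_i\cap K_j\neq\emptyset$. Kept sets only grow, so conflicts are permanent. Call a step *special* if it is a markdown or creates a new conflicting pair. There are at most $c^4+c^2/2$ special steps. They divide the other steps into at most $2c^4$ stretches.

We claim that at most $c$ blocks are completed in one stretch. When a block is formed, its members are simultaneous winners, so no two of them conflict. This is still true when it is completed, since no fixing occurs in between. Suppose that all its committed members were fixed for it within the stretch. No conflict would have arisen among them, so by (P2) the block would be solved.

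Thus each block completed in the stretch has a member who stays committed to it until the stretch ends. Such a bidder joins no later block of the stretch, because rules 2 and 3 take precedence over grouping. These members are therefore distinct, which proves the claim.

In total there are at most $2c^5$ completions, hence at most $2c^6$ fixings, and at most $c^4$ markdowns. Fewer than $N=c^7$ rounds can end, so the process must stop by rule 1. $\square$

### 4.4. Blocks are rarely solved

**Lemma 6.** With positive probability no block is solved.

*Proof.* Fix a round $t$ and all random data of the other rounds. There remain the vector $Z$ of bits of round $t$, the copy $\lambda_t$, and the formulas of round $t$. We bound the probability $\pi_t$ that round $t$ completes a block that is later solved.

*Histories.* A history records, for each step, the rule, the bidders concerned, and the assignment in the case of a fixing. One step takes at most $4M$ bits. Let $\Sigma$ be the set of possible histories of the first $t-1$ rounds. By lemma 3,
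$$\ln|\Sigma|\le3c^9M.$$
The actual history of these rounds depends on $Z$, but not on $\lambda_t$ or the formulas of round $t$.

If round $t$ ends in a completion, its history $\kappa$ consists only of groupings and expansions. It names each bidder at most twice per level. So there are at most $(2c+1)^{2cD}\le c^{4cD}$ possibilities for $\kappa$. Each determines the completed block $\Gamma$, its level $d$, and its set $U$ of $k-g$ committed bidders.

Take $\sigma\in\Sigma$, a history $\kappa$ of this kind that can follow $\sigma$, and a copy $\lambda$. For arbitrary values of $Z$ and the formulas of round $t$, define the *replay* of $(\sigma,\kappa,\lambda)$ as follows. Set $\lambda_t=\lambda$ and carry out the steps of $\sigma$ and $\kappa$ without consulting the mechanism. Then continue the process normally from round $t+1$. The bounds of lemma 3 also hold for replays, and the actual process is the replay of its own histories and copy.

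*What a replay depends on.* Call a bit of $Z$ *inner* if both bidders of its index lie in $U$, and *outer* otherwise. An inner bit affects only the reserves of two members of $U$. Both have been expanded in round $t$ to depth at least $d$. Consequently the state at the end of round $t$, and everything that follows it, has two properties.

(a) It does not depend on inner bits whose copy differs from $\lambda$.

(b) It depends on the inner bits of copy $\lambda$ and level $d$ only through the masks of $\Gamma$.

For (b), note that these reserve assets have left the basic bids of both bidders, and that neither bidder belongs to another block of level $d$ in this round.

*One replay.* We claim that, for any values of the outer bits,
$$\Pr[\text{the replay of }(\sigma,\kappa,\lambda)\text{ solves }\Gamma]\le2^{M/(5\ell)}\cdot2^{-M/(2\ell)}.\tag{2}$$
Fix all remaining data except the formula $\varphi$ of $\Gamma$ and the bits in (b). The masks of $\Gamma$ for pairs inside $U$ are then uniform and independent of $\varphi$. Every other mask of $\Gamma$ is determined by a fixed bit and a value $w(\varphi)_x$, where $x\in X_i$ for one of the $g$ members $i\notin U$. There are at most $g\cdot4M/k=M/(5\ell)$ such variables.

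Consider the following randomized circuit, in which all fixed data are built in, including the assignments $w$ of the fixed formulas. On input $\varphi$ it draws the masks inside $U$ at random and guesses the values of those variables. It builds the state at the end of round $t$ and continues the process. If $\Gamma$ is solved, it outputs the combined assignment.

By (b), conditional on a correct guess the circuit reproduces the distribution of the replay. Its success probability for a random $\varphi\in\Phi$ is therefore at least $2^{-M/(5\ell)}$ times the probability that the replay solves $\Gamma$. By averaging we may fix its random choices.

The circuit writes out lists of at most $Q$ bids and evaluates the mechanism at most $c^9$ times. Its size is $(\tau mQ)^{O(1)}$ with an absolute exponent. Since $\log m=O(c+\log M)$, condition (1) makes this at most $2^{M/(4\ell)}$. Lemma 2 now gives (2).

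*All replays.* For given $\sigma$, $U$ and $\lambda$, let $q_{\sigma,U,\lambda}(Z)$ be the probability, over the formulas of round $t$, that for some $\kappa$ with committed set $U$ the replay solves its block. Given the outer bits for $U$, property (a) shows that the variables $q_{\sigma,U,1},\dots,q_{\sigma,U,\Lambda}$ are independent. By (2) and (1), each has conditional mean at most
$$c^{4cD}\,2^{-3M/(10\ell)}\le4^{-c}.$$

Put $Y_{\sigma,U}=\sum_\lambda q_{\sigma,U,\lambda}$. Since $e^q\le1+2q$ for $0\le q\le1$, we obtain $\mathrm E\,e^{Y_{\sigma,U}}\le e^{2\Lambda4^{-c}}=e^{2M}$. Jensen's inequality gives
$$\mathrm E\max_{\sigma\in\Sigma}Y_{\sigma,U}\le\ln\sum_{\sigma\in\Sigma}\mathrm E\,e^{Y_{\sigma,U}}\le(3c^9+2)M.$$

The actual $\sigma$ is determined by $Z$, whereas $\lambda_t$ and the formulas of round $t$ are independent of $Z$. There are at most $2^c$ sets $U$, and hence
$$\pi_t\le\sum_U\frac1\Lambda\,\mathrm E\max_{\sigma\in\Sigma}Y_{\sigma,U}\le(3c^9+2)\,2^{-c}.$$
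This holds for all data of the other rounds. Summing over $t$, the probability that some block is solved is at most $c^7(3c^9+2)2^{-c}$, which is less than 1 for $c\ge a$. $\square$

*Proof of proposition 1.* By lemma 6 there are data for which no block is solved. By lemma 5 the process then stops by rule 1. The final instance is admissible by lemma 3, and its ratio exceeds $c/(6kD)$ by lemma 4. $\square$

## 5. Conclusions

With at most $\log m$ single-minded bidders, the Generalized Vickrey Auction is optimal and runs in polynomial time. Allowing bids for extras of arbitrarily small relative value hardly affects how well the packing can be approximated. Under the non-uniform ETH, however, it raises the best ratio of deterministic truthful polynomial-time mechanisms from 1 to $(\log m)^{1-o(1)}$ for infinitely many $m$. This happens although all bids are explicit and all prices are small integers.

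The result has three limits. First, it concerns exact truthfulness: the Vickrey auction on the basic bids has ratio $1+\varepsilon$, and lying in it gains a bidder at most $\varepsilon$ times her basic price. Second, the bad instance is tailored to one deterministic mechanism, so the proof gives no bound on the expected ratio of randomized mechanisms. Third, the bundles are not intervals. For the interval auctions of [11] with an unrestricted number of bidders, we do not know whether a deterministic truthful mechanism can achieve a constant ratio in polynomial time.
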